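# Sharp Initialization Thresholds for the Power Method in Two-Dimensional Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Kolar and Tsay studied two-dimensional canonical correlation analysis under a probabilistic model with a $d\times d$ latent matrix. They proved that the power method converges when its start has a large enough constant overlap with the optimum. A random start has such an overlap with probability $e^{-\Theta(d)}$. We determine how far this guarantee can be improved. For every model with a constant spectral gap, an overlap of $d^{-1/4+o(1)}$ suffices when the rest of the start is random, and a uniform start succeeds with probability at least $\exp(-d^{1/2+o(1)})$. A model built from a Hadamard matrix shows that both exponents are optimal. The higher-order power method, which differs only in using each new loading vector immediately, is provably worse. It can require a constant overlap, and its success probability can be as small as $\exp(-d^{\alpha+o(1)})$. Here $\alpha=2\varphi/(3\varphi+1)=0.5643\ldots$ and $\varphi$ is the tribonacci constant. This exponent is the exact worst case among models whose leading latent variable is alone in its row and column.

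## 1 Introduction

Two-dimensional canonical correlation analysis (2DCCA), due to Lee and Choi (2007), looks for the most correlated pair of bilinear projections of two random matrices. It is much cheaper than CCA on the vectorized data, but it is not convex. A common remedy is to run a power iteration from several random starts and keep the best result.

Chen, Kolar and Tsay (2019), henceforth CKT, analyzed two such iterations. The power method (PM) of their Theorem 4 updates the two loading vectors of a mode simultaneously. The higher-order power method (HOPM) of their Algorithm 1 updates them one after the other. CKT proved that PM finds the optimum of their probabilistic model from a warm start, and that HOPM converges to a stationary point. They estimated the success rate of random starts by simulation.

Their warm-start condition requires an overlap of constant order, so it certifies success only after exponentially many restarts. We ask how many restarts the worst model really requires. The answer for PM is a stretched exponential. HOPM, although it increases the correlation at every update, can require many more.

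### 1.1 Main Contributions

All results concern the population iterations, for models with a constant spectral gap.

First, we prove that PM converges from an overlap of $d^{-1/4}$, up to logarithms, when the remaining coordinates are random. Consequently $\exp(d^{1/2+o(1)})$ restarts suffice for every model.

Second, we construct an explicit model on which neither exponent can be improved. This settles the question for PM up to logarithmic factors.

Third, we show that both guarantees fail for HOPM. One model requires a constant overlap, and another requires $\exp(d^{\alpha-o(1)})$ restarts, where $\alpha=0.5643\ldots$.

Finally, we prove that $\exp(d^{\alpha+o(1)})$ restarts of HOPM suffice for every *isolated* model. This class contains both of our hard instances for random restarts, as well as the simulation model of CKT.

### 1.2 Related Work

HOPM goes back to De Lathauwer et al. (2000). Uschmajew (2015) proved that it converges for rank-one tensor approximation, and Hu and Li (2018) proved that the rate is generically linear. These results do not identify the limit. Espig and Khachatryan (2015) described basins of attraction in examples with orthogonal factors. Anandkumar et al. (2014) and Sharan and Valiant (2017) gave random-start guarantees for nearly orthogonal and incoherent decompositions. The models considered here need not be of either kind.

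The closest threshold results concern tensor PCA (Richard and Montanari, 2014; Huang et al., 2022; Wu and Zhou, 2024). There the signal competes with Gaussian noise, and the analysis relies on the randomness of that noise. Here it competes with arbitrary deterministic correlations of comparable strength, and only the start is random. We know of no earlier bound for this model beyond the exponential one implied by CKT.

Several of our tools are borrowed. Truncating a Taylor series in a complex parameter is the idea behind the interpolation method of Barvinok (2016), which Bencs et al. (2025) applied to disordered systems. Cheung and Piliouras (2019) used volume in logarithmic coordinates to study multiplicative updates. We also use the spread subspaces of Kashin (1977), and a weak form of the waist inequality for odd maps (Gromov, 2003; Akopyan and Karasev, 2018).

### 1.3 Organization of the paper

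Section 2 introduces the model and the two iterations. Sections 3 and 4 state the results for PM and HOPM, and Section 5 discusses their practical meaning. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

Matrices are bold, $\odot$ is the entrywise product, powers of vectors are entrywise, and $\|\cdot\|$ is the Euclidean norm. Put $n=d-1$. For $W\in\mathbb R^d$, we call $\bar W=(W(2),\dots,W(d))$ the *residual* and write $\tan W=\|\bar W\|/|W(1)|$.

A number $\tau\in(0,1)$ is fixed throughout. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\tau$ and may change between occurrences. We always assume that $d$ is sufficiently large.

### 2.2 The Probabilistic Model and the Two Iterations

The model of CKT is
$$\mathbf X=\mathbf\Phi_1(\mathbf Z+\mathbf E_x)\mathbf\Phi_2^\top,\qquad \mathbf Y=\mathbf\Omega_1(\mathbf Z+\mathbf E_y)\mathbf\Omega_2^\top .$$
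The matrices $\mathbf\Phi_j,\mathbf\Omega_j$ have full column rank $d$. The $d\times d$ matrices $\mathbf Z,\mathbf E_x,\mathbf E_y$ are centered and mutually uncorrelated. Both $\mathbf Z+\mathbf E_x$ and $\mathbf Z+\mathbf E_y$ have identity covariance. The entries of $\mathbf Z$ are uncorrelated, with variances $\mathbf\Theta=(\theta_{il})$.

We use latent coordinates. That is, we multiply the loading vectors of mode $j$ by $\mathbf\Phi_j^\top$ and $\mathbf\Omega_j^\top$ and call the results $U_j,V_j\in\mathbb R^d$. For unit vectors, the correlation is
$$(U_1\odot V_1)^\top\mathbf\Theta\,(U_2\odot V_2).$$

The modes are updated in turn: mode 1 at odd steps and mode 2 at even steps. Two steps make a sweep. The *field* of a step is $\Lambda=\mathbf\Theta(U_2\odot V_2)$ for mode 1 and $\Lambda=\mathbf\Theta^\top(U_1\odot V_1)$ for mode 2.

After the other mode is contracted, the covariances are proportional to $\mathbf\Phi_j\mathbf\Phi_j^\top$ and $\mathbf\Omega_j\mathbf\Omega_j^\top$, and the cross-covariance is $\mathbf\Phi_j\operatorname{diag}(\Lambda)\mathbf\Omega_j^\top$. Since $\mathbf\Phi_j^\top(\mathbf\Phi_j\mathbf\Phi_j^\top)^\dagger\mathbf\Phi_j=\mathbf I$, the exact unregularized updates of CKT become
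$$\text{PM:}\qquad (U_j,V_j)\leftarrow(\Lambda\odot V_j,\ \Lambda\odot U_j),\tag{1}$$
$$\text{HOPM:}\qquad (U_j,V_j)\leftarrow(\Lambda\odot V_j,\ \Lambda^2\odot V_j).\tag{2}$$
Normalization does not affect directions, so we omit it. For the same reason we rescale $\mathbf\Theta$ so that $\theta_{11}=1$.

Let $\mathcal M$ be the class of models with $0\le\theta_{il}\le\tau$ for all $(i,l)\neq(1,1)$. Let $\mathcal M_0\subset\mathcal M$ consist of the *isolated* models, for which $\theta_{1i}=\theta_{i1}=0$ when $i\ge2$. In every model of $\mathcal M$, each optimal vector is the first coordinate vector, up to sign. A run *succeeds* if the tangents of all four vectors tend to zero.

### 2.3 Random Initialization

A *uniform start* consists of four independent uniform unit vectors. Gaussian loading vectors induce this law when $\mathbf\Phi_j,\mathbf\Omega_j$ have orthonormal columns. We write $\pi_{\rm PM}(\mathbf\Theta)$ and $\pi_{\rm HOPM}(\mathbf\Theta)$ for its success probabilities.

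An *$\omega$-start*, for $0<\omega<1$, consists of four unit vectors with first entry $\omega$ and independent, uniformly directed residuals.

After rescaling, the residuals of either start are independent $N(0,\mathbf I_n)$ vectors. The first entries are then independent $N(0,1)$ variables for a uniform start, and equal $\omega(1-\omega^2)^{-1/2}\|\bar W\|$ for an $\omega$-start. The proofs use this representation.

When the second largest variance is $\tau$, the condition in Theorem 4 of CKT reads $\omega^2>2\tau/(1+\tau)$. A uniform start satisfies their condition with probability $e^{-\Theta(d)}$.

## 3 The Power Method

Let $G\in\mathbb R^{2n}$ list the initial ratios
$$\frac{U_j(i)V_j(i)}{U_j(1)V_j(1)},\qquad j=1,2,\quad i=2,\dots,d.$$
A direct contraction argument requires $\|G\|_1$ to be small. With random signs, the Euclidean norm can take its place.

**Theorem 1.** *Let $\mathbf\Theta\in\mathcal M$. Fix four vectors with nonzero first entries and $\|G\|\le c(\log d)^{-3/2}$. Multiply the entries of $\bar U_1$ and $\bar U_2$ by independent uniform signs and run PM. With probability at least $1-1/d$, every sweep multiplies the largest of the four tangents by at most $(1+\tau)/2$.*

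The proof is in Appendix A.1. The difficulty is that the same signs enter every step, so later fields are not sums of independent terms. We replace the trajectory by a Taylor polynomial of degree $O(\log^2d)$ in $G$, bound that polynomial by its moments, and show that the true trajectory stays close to it.

The next theorem draws the consequences and shows that they are optimal.

**Theorem 2.**

*(a) For every $\mathbf\Theta\in\mathcal M$ and $\omega\ge Cd^{-1/4}\log^{3/4}d$, PM succeeds from an $\omega$-start with probability at least $1-2/d$. Moreover,*
$$\pi_{\rm PM}(\mathbf\Theta)\ge\exp\big(-C\sqrt d\,\log^{3/2}d\big).$$

*(b) There is an explicit $\mathbf\Theta\in\mathcal M_0$ such that, for every $\omega\le cd^{-1/4}\log^{-2}d$, PM succeeds from an $\omega$-start with probability at most $e^{-cd}$. Moreover,*
$$\pi_{\rm PM}(\mathbf\Theta)\le\exp\big(-c\sqrt d/\log^4d\big).$$

The proof is in Appendix A.2. Part (b) must exclude helpful cancellations at all times, including very rare ones. It does so through the observation that (1) preserves volume in logarithmic coordinates. The only further ingredient is a zero-one matrix with a large determinant.

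## 4 The Higher-order Power Method

Under (1), the entries of $U_j\odot V_j$ keep their initial signs. Under (2), they take the signs of the field. Thus HOPM can destroy the cancellation behind Theorem 1 in a single step.

**Proposition 3.** *Let $\theta_{1i}=\theta_{i1}=\tau/2$ and $\theta_{il}=\tau$ for all $i,l\ge2$. For every $\omega\le c$, HOPM succeeds from an $\omega$-start with probability at most $2\exp(-c\omega^4d)$.*

The proof is in Appendix A.3. On this model, a small constant overlap makes PM succeed and HOPM fail, both with probability tending to one.

We now turn to uniform starts. Let $\varphi=1.8392\ldots$ be the real root of $\varphi^3=\varphi^2+\varphi+1$, and put
$$\alpha=\frac{2\varphi}{3\varphi+1}=0.5643\ldots$$

**Theorem 4.**

*(a) There is a $\mathbf\Theta\in\mathcal M_0$ with $\pi_{\rm HOPM}(\mathbf\Theta)\le\exp(-cd^\alpha/\sqrt{\log d})$.*

*(b) For every $\beta\in(\alpha,1)$ there is a constant $C_\beta$ such that, for $d\ge C_\beta$, every $\mathbf\Theta\in\mathcal M_0$ satisfies $\pi_{\rm HOPM}(\mathbf\Theta)\ge\exp(-C_\beta d^\beta\log d)$.*

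*Hence $\inf_{\mathbf\Theta\in\mathcal M_0}\pi_{\rm HOPM}(\mathbf\Theta)=\exp(-d^{\alpha+o(1)})$.*

The proof is in Appendix A.4. The exponent has the following informal explanation. On an event of probability about $e^{-K}$, the initial overlap can be raised to $\sqrt{K/d}$. At a similar cost, the Borsuk–Ulam theorem imposes about $K$ nonlinear equations on the residual trajectory. These hold the competing correlation to about $d^{-1/2}$ for two updates and $K^{-1/2}$ afterwards. The model in (a) shows that it cannot be held lower. Each update multiplies the three latest overlaps and divides by the competing correlation. The logarithms therefore obey a tribonacci recurrence, whose growing component changes sign at $K=d^\alpha$.

## 5 Practical Considerations

The number of independent restarts needed for a success probability of one half is of order $1/\pi$. On the model of Theorem 4(a), HOPM therefore needs superpolynomially more restarts than PM needs on any model in $\mathcal M$.

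This loss can be avoided by running $O(\log d)$ sweeps of PM and then switching to HOPM. Once all tangents are at most $\sqrt{1-\tau}/2$, inequality (3) below shows that (2) also contracts them. The combined method thus has the guarantees of Theorem 2(a).

CKT also propose an initializer based on vectorized CCA, which is exact at the population level. Our lower bounds do not apply to it. They quantify the cost of replacing it by random restarts.

## 6 Conclusion

For PM, the overlap required by CKT can be lowered to $d^{-1/4+o(1)}$ for random residuals, and the number of restarts to $\exp(d^{1/2+o(1)})$. Neither can be lowered further. For HOPM, a constant overlap can be necessary, and the worst-case restart exponent over isolated models is $\alpha$.

We have not determined the restart exponent of HOPM over all of $\mathcal M$; our results place it in $[\alpha,1]$. We also leave open the sample size at which the empirical iterations inherit these thresholds.

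## A Technical Proofs

### A.1 Proof of Theorem 1

Put $r=(1-\tau)/4$. Let $P$ and $Q$ be the current vectors of ratios in modes 1 and 2, so that $(P,Q)=G$ initially. At an odd step $t$, define
$$H_t(i)=\sum_{l\ge2}\theta_{il}Q(l)\quad(i\ge1),\qquad \mu_t(i)=\frac{\Lambda(i)}{\Lambda(1)}=\frac{\theta_{i1}+H_t(i)}{1+H_t(1)}\quad(i\ge2).$$
The step multiplies $P(i)$ by $\mu_t(i)^2$. It multiplies the larger tangent of mode 1 by at most $\|\mu_t\|_\infty$. Even steps are the same, with $\mathbf\Theta$ transposed and the modes exchanged. For real or complex $H_t$,
$$\|H_t\|_\infty\le r\quad\Longrightarrow\quad\|\mu_t\|_\infty\le\frac{\tau+r}{1-r}\le1-2r=\frac{1+\tau}2.\tag{3}$$
It therefore suffices to prove $\|H_t\|_\infty\le r$ for all $t$.

Set
$$T=2\lceil r^{-1}\log d\rceil,\qquad K=\lceil3T\log_2d\rceil,\qquad m=\lceil\log d\rceil .$$
Note that $\|G\|_1\le\sqrt d$. If $\|H_t\|_\infty\le r$ for $t\le T$, then $\|P\|_1+\|Q\|_1\le(1-2r)^T\sqrt d\le r$ after step $T$. By (3), this inequality persists and bounds all later $H_t$. So only $t\le T$ needs attention.

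**Taylor coefficients.** Unrolling the iteration gives
$$H_t=\Psi_t(G;H_1,\dots,H_{t-1}).$$
Here $\Psi_t$ is linear in $G$, and each nonzero coefficient is an entry of $\mathbf\Theta$ times at most $t$ squared multipliers. On the complex polydisc $\max_s\|H_s\|_\infty\le r$, each squared multiplier is holomorphic, bounded by 1, and 6-Lipschitz in the maximum norm. On that polydisc, therefore,
$$\|\Psi_t\|_\infty\le\|G\|_1,\qquad \Psi_t(G;\cdot)\text{ is }6t\|G\|_1\text{-Lipschitz}.\tag{4}$$

By induction, $H_t$ is a holomorphic function of $G$ on the complex ball $\|G\|_1<r$. It is bounded there by $r$ and vanishes at zero. Expand one of its entries into homogeneous polynomials, as $\sum_{k\ge1}h_k(G)$. Cauchy's estimate gives $|h_k(G)|\le r(\|G\|_1/r)^k$. By polarization, the entries of the real symmetric coefficient tensor of $h_k$ have modulus at most
$$\frac{k^k}{k!}\,r^{1-k}\le r(e/r)^k.$$

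**Moments.** Now evaluate the polynomials $h_k$ at the random vector $G$. Every monomial in $G$ has nonnegative expectation. Expanding the power and applying Khintchine's inequality gives
$$\mathbb E\,h_k(G)^{2m}\le\big(r(e/r)^k\big)^{2m}\,\mathbb E\Big(\sum_iG(i)\Big)^{2km}\le\Big[r\Big(\frac{e\sqrt{2km}\,\|G\|}{r}\Big)^k\Big]^{2m}.$$
Since $Km\le C\log^3d$, the hypothesis ensures that $e\sqrt{2Km}\,\|G\|\le r/18$. Hence $\sum_{k\le K}2^k|h_k(G)|$ has $L^{2m}$ norm at most $r/8$. By Markov's inequality, all $dT$ such sums are at most $r/2$, except with probability at most $dT4^{-2m}\le1/d$. We work on this event.

**Comparison with the trajectory.** Let $\hat H_t(z)$ be the Taylor polynomial of degree $K$ of $z\mapsto H_t(zG)$ at zero. We have shown that $\|\hat H_t(z)\|_\infty\le r/2$ for $|z|\le2$. Consider
$$z\mapsto\Psi_t\big(zG;\hat H_1(z),\dots,\hat H_{t-1}(z)\big)-\hat H_t(z).$$
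This function is holomorphic on $|z|\le2$ and, by (4), bounded by $d$. It vanishes to order $K+1$ at zero, because the functions $H_t(zG)$ solve the recursion for small $z$. By the Schwarz lemma, its maximum norm at $z=1$ is at most $d2^{-K}$.

Let $\delta_t=\max_{s\le t}\|H_s-\hat H_s(1)\|_\infty$, where $H_s$ now belongs to the actual run, and put $\delta_0=0$. If $\delta_{t-1}\le r/2$, then $H_1,\dots,H_{t-1}$ lie in the polydisc. Since $6T\sqrt d\le d$, (4) gives
$$\delta_t\le d2^{-K}+d\,\delta_{t-1}.$$
By induction, $\delta_t\le d^{t+1}2^{-K}\le r/2$ for $t\le T$. Thus $\|H_t\|_\infty\le r$ for $t\le T$. ∎

### A.2 Proof of Theorem 2

**Part (a).** By Chebyshev's inequality and Gaussian concentration, the following holds with probability at least $1-1/d$: the four residual norms lie in $[\sqrt d/2,2\sqrt d]$, and $\|\bar U_j\odot\bar V_j\|\le C\sqrt d$ for $j=1,2$. This event and the law of the start are invariant under the sign changes in Theorem 1.

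For an $\omega$-start we then have $\|G\|\le C/(\omega^2\sqrt d)$, so Theorem 1 applies.

For a uniform start, let $b$ be a large constant multiple of $\sqrt d\log^{3/2}d$. Independently of the residuals, all four first entries exceed $\sqrt b$ with probability at least $e^{-Cb}$. Then $\|G\|\le C\sqrt d/b$, and Theorem 1 applies again.

**Part (b): the model.** Let $N$ be the largest number of the form $2^k-1$ that is at most $n$, so that $N\ge n/2$. Take the Sylvester–Hadamard matrix of order $N+1$ and delete its first row and column. Replace each $1$ by $0$ and each $-1$ by $\tau$. Call the resulting symmetric matrix $\mathbf A$.

Subtracting the first row of the Hadamard matrix from the others shows that $|\det\mathbf A|=(\tau/2)^N(N+1)^{(N+1)/2}$. Hence
$$1\le c\sqrt d\le\Delta:=|\det\mathbf A|^{1/N}\le d.$$
Let $\mathbf\Theta=1\oplus\mathbf A\oplus\mathbf 0$.

For $t\ge1$, let $s_t$ be the first entry of the product $U_j\odot V_j$ produced at step $t$. Let $X_t\in\mathbb R^N$ be its restriction to the block $\mathbf A$. The indices $t=-1,0$ refer to the initial products of modes 1 and 2. By (1),
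$$s_{t+1}=s_t^2s_{t-1},\qquad X_{t+1}=(\mathbf AX_t)^2\odot X_{t-1}.\tag{5}$$
Write $\gamma(X)=\prod_i|X(i)|^{1/N}$ for the geometric mean. Success implies $\gamma(X_t)/|s_t|\to0$.

**An invariant measure.** Let $\nu$ be the measure $\prod_i dx_i/|x_i|$ on $\mathbb R^N$. It is invariant under nonzero rescaling of each coordinate. By Fubini's theorem, the map $(X',X)\mapsto(X,(\mathbf AX)^2\odot X')$ preserves $\nu\otimes\nu$.

A centered Gaussian variable of any positive variance has density at most 1 with respect to $dx/|x|$. By conditioning, so does a product of two independent standard Gaussian variables. Thus the law of $(X_{-1},X_0)$ is dominated by $\nu\otimes\nu$. By invariance, so is the law of $(X_{t-1},X_t)$ for every $t$.

For $t\ge-1$, put
$$M_t=d^{\,3^{t+2}},\qquad \eta_t=(4e\log M_t)^{-4}e^{-2(t+1)},\qquad\kappa=\eta_t/\eta_{t+1}=81e^2.$$
Let $E_t,F_t$ be the sets in Lemma 5 with parameters $M_t,\eta_t$. That lemma gives
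$$\mathbb P(X_{t-1}\in E_t,\ X_t\in F_t)\le e^{-(t+1)N}\qquad(t\ge0).\tag{6}$$

Outside an event of probability $e^{-cd}$, none of the events in (6) occurs, and
$$\|X_t\|_\infty\le d,\qquad\gamma(X_t)\ge c\qquad(t=-1,0).$$
The last bound follows from Markov's inequality, since $\mathbb E\,\gamma(X_t)^{-N/2}\le C^N$ for $t=-1,0$. We work on this event. Induction in (5) gives $\|\mathbf AX_t\|_\infty\le d\|X_t\|_\infty\le M_t$ for all $t$.

**Growth of the competing block.** Let $b=c_0\sqrt d/\log^4d$, and suppose that $|s_{-1}|,|s_0|\le b$. Define $b_{-1}=b_0=b$ and $b_{t+1}=b_t^2b_{t-1}$. Then $b_t\ge\max(1,|s_t|)$. We claim that
$$R_t:=\Delta\,\gamma(X_t)/b_t\ge\kappa/\eta_t\qquad(t\ge-1).$$

For $t=-1,0$ this holds if $c_0$ is small. Assume it for $t-1$ and $t$. Both geometric means are then at least $1/d$, so $X_{t-1},X_t\in E_t$. Hence $X_t\notin F_t$, which means that $\gamma(\mathbf AX_t)>\eta_t\Delta\gamma(X_t)$. By (5),
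$$R_{t+1}\ge(\eta_tR_t)^2R_{t-1}\ge\kappa^3/\eta_{t-1}=\kappa/\eta_{t+1}.$$
This proves the claim. Thus $\gamma(X_t)/b_t\to\infty$, and the run fails.

Finally, the condition $|s_{-1}|,|s_0|\le b$ fails with probability at most $Ce^{-b/2}$ for a uniform start. For an $\omega$-start with $\omega^2d\le cb$, it fails with probability at most $e^{-cd}$. ∎

### A.3 Proof of Proposition 3

For each mode, put
$$a_j=\tan^2V_j,\qquad \sigma_j=\frac{\langle\bar U_j,\bar V_j\rangle}{U_j(1)V_j(1)}.$$
At a step on mode $j$, all ratios $\Lambda(i)/\Lambda(1)$ with $i\ge2$ equal
$$\mu=\frac{\tau/2+\tau\sigma_{3-j}}{1+\tau\sigma_{3-j}/2}.$$
The update (2) replaces $(\sigma_j,a_j)$ by $(\mu^3a_j,\mu^4a_j)$. Observe that $\mu\ge1$ whenever $\sigma_{3-j}\ge2/\tau$.

By concentration on the sphere, the start satisfies $|\sigma_2|\le1/4$ with probability at least $1-2\exp(-c\omega^4d)$. The first multiplier is then at least $\tau/5$. Initially $a_1=a_2=\omega^{-2}-1$, which exceeds $(5/\tau)^4(2/\tau)$ when $\omega\le c$.

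After the first step, therefore, $\sigma_1,a_1,a_2\ge2/\tau$. By induction every later multiplier is at least 1, so $a_1$ and $a_2$ never fall below $2/\tau$. ∎

### A.4 Proof of Theorem 4

Write $\mathbf\Theta=1\oplus\mathbf A$. Let $W_{-2},W_{-1},W_0$ be the initial $V_1,U_2,V_2$. Let $W_1,W_2,\dots$ be the vectors produced by (2), in the order $U_1,V_1,U_2,V_2,\dots$. The first entries satisfy
$$W_k(1)=W_{k-1}(1)W_{k-2}(1)W_{k-3}(1).\tag{7}$$
Put $\mathbf A_t=\mathbf A$ for odd $t$ and $\mathbf A_t=\mathbf A^\top$ for even $t$. The residuals evolve on their own:
$$\Lambda_t=\mathbf A_t(\bar W_{2t-3}\odot\bar W_{2t-2}),\qquad\bar W_{2t-1}=\Lambda_t\odot\bar W_{2t-4},\qquad\bar W_{2t}=\Lambda_t\odot\bar W_{2t-1}.\tag{8}$$

#### Part (a)

**The model.** Let $K=\lfloor d^\alpha/\sqrt{\log d}\rfloor$, $N=\lfloor n/2\rfloor$ and $L=C\sqrt{K\log d}$. Fix $N\times K$ matrices $\mathbf B_1,\mathbf B_2$ such that every entry of $\mathbf B_1\mathbf B_2^\top$ has modulus at most $L$, and
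$$\|\mathbf B_jY\|\le2\sqrt N\|Y\|,\qquad\|\mathbf B_jY\|_1\ge N\|Y\|/2\qquad(Y\in\mathbb R^K).\tag{9}$$

Independent standard Gaussian matrices have these properties with probability tending to one. The entry bound follows from Bernstein's inequality, and the operator norm bound is standard. For a fixed unit $Y$, Gaussian concentration gives $\|\mathbf B_jY\|_1\ge0.7N$ with probability $1-e^{-cN}$. Since $K=o(N)$, this holds on a $1/10$-net of the sphere. The operator norm bound then extends it to (9).

Let $\mathbf J$ be the $N\times N$ matrix of ones, let $\mathbf M=\mathbf B_1\mathbf B_2^\top/L$, and set
$$\mathbf A=\frac\tau2\begin{bmatrix}\mathbf J+\mathbf M&\mathbf J-\mathbf M\\ \mathbf J-\mathbf M&\mathbf J+\mathbf M\end{bmatrix}.$$
Its entries lie in $[0,\tau]$. If $n$ is odd, we pad $\mathbf\Theta$ with a zero row and column and ignore that coordinate, which can only decrease the tangents.

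The matrix $\mathbf A$ is orthogonally equivalent to $\tau(\mathbf J\oplus\mathbf M)$. By (9), it has rank $K+1$, and its nonzero singular values are at least
$$\sigma:=\frac{\tau N}{4L}\ge\frac{cd}{\sqrt{K\log d}}.$$

Its column space $\mathcal E_1$ and row space $\mathcal E_2$ consist of the vectors $W=(a\mathbf 1+\mathbf B_jY,\ a\mathbf 1-\mathbf B_jY)$, for $j=1$ and $j=2$ respectively. By (9), each such vector satisfies
$$\|W\|_1\ge N|a|+\|\mathbf B_jY\|_1\ge\sqrt N\|W\|/6.$$
By Cauchy–Schwarz, at least $N/144$ of its entries have modulus at least $\|W\|/(24\sqrt N)$.

A hat will denote a residual normalized to unit length. With probability $1-e^{-cd}$, each initial Gaussian residual has norm in $[\sqrt d/2,2\sqrt d]$ and has at most $N/288$ entries of modulus below $c$. On this event,
$$\|W\odot\hat W_{-2}\|\ge\frac{c\|W\|}{\sqrt d}\quad(W\in\mathcal E_1),\qquad\|W\odot\hat W_0\|\ge\frac{c\|W\|}{\sqrt d}\quad(W\in\mathcal E_2).\tag{10}$$

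**The competing correlation.** Put
$$\rho_k=\frac{\|\bar W_k\|}{\|\bar W_{k-1}\|\|\bar W_{k-2}\|\|\bar W_{k-3}\|}.$$
By (8), $\rho_k$ is the correlation under $\mathbf A$ of the four latest normalized residuals. Each update maximizes this multilinear form in one unit vector, so $\rho_k$ is nondecreasing.

Let $\Lambda=\mathbf A\operatorname{diag}(\hat W_0)\hat W_{-1}\in\mathcal E_1$. By (10), the matrix $\operatorname{diag}(\hat W_0)\mathbf A^\top$ has $K+1$ singular values of size at least $c\sigma/\sqrt d$. The Gaussian vector $\bar W_{-1}$ is independent of this matrix. Its projection onto the range of the matrix has norm at least $c\sqrt K$, except with probability $e^{-K}$. Thus $\|\Lambda\|\ge c\sigma\sqrt K/d$, and
$$\rho_2\ge\rho_1=\|\Lambda\odot\hat W_{-2}\|\ge\frac{c\|\Lambda\|}{\sqrt d}\ge\frac{c}{\sqrt{d\log d}}=:\varrho'.$$

Next let $P=\hat W_1\odot\hat W_2$. We have $\langle\Lambda,P\rangle=\rho_2\ge c\|\Lambda\|/\sqrt d$. Hence the projection of $P$ onto $\mathcal E_1$ has norm at least $c/\sqrt d$, and $\|\mathbf A^\top P\|\ge c\sigma/\sqrt d$. By (10), for all $k\ge3$,
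$$\rho_k\ge\rho_3=\|(\mathbf A^\top P)\odot\hat W_0\|\ge\frac{c\sigma}{d}\ge\frac{c}{\sqrt{K\log d}}=:\varrho.$$

**Loss of the signal.** Let $\xi_k=|W_k(1)|/\|\bar W_k\|$. By (7),
$$\xi_k=\xi_{k-1}\xi_{k-2}\xi_{k-3}/\rho_k.$$
Except with probability $Ce^{-K}$, the three initial values are at most $C\sqrt{K/d}$. By induction, $\log(\xi_k/\sqrt\varrho)$ is then bounded above by the sequence in Lemma 6 with
$$x=\log\frac{C\sqrt{K/d}}{\sqrt\varrho},\qquad y=\log\frac{\varrho}{\varrho'}.$$
For these values,
$$\begin{aligned}4\big((\varphi+1)x+y\big)&=(3\varphi+1)\log K-2\varphi\log d+(\varphi+1)\log\log d+O(1)\\&=\tfrac{1-\varphi}2\log\log d+O(1)<0.\end{aligned}$$
Hence $\xi_k\to0$ and the run fails. The exceptional events have total probability at most $Ce^{-K}$.

#### Part (b)

Here $\mathbf A$ is any $n\times n$ matrix with entries in $[0,1]$, and constants depend only on $\beta$. Put
$$K=\lceil d^\beta\rceil,\qquad\lambda=\log d,\qquad D=\lambda\sqrt{d/K}.$$

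**Target sizes.** Let $g_1=g_2=3\lambda\sqrt d$, and let $g_k=g:=D\sqrt d$ for $k\ge3$. Define
$$m_k=g_km_{k-1}m_{k-2}m_{k-3},\qquad s_k=s_{k-1}s_{k-2}s_{k-3},$$
starting from $m_k=\lambda$ and $s_k=\sqrt K$ for $k=-2,-1,0$. For each fixed $k$,
$$\log_d\frac{s_k}{m_k\sqrt g}=\ell_k+o(1),$$
where $\ell_k$ is the sequence in Lemma 6 with $x=(3\beta-2)/4$ and $y=(1-\beta)/2$. We have
$$4\big((\varphi+1)x+y\big)=(3\varphi+1)\beta-2\varphi>0.$$
We can therefore fix $T\ge2$, depending only on $\beta$, such that $\ell_k\ge1$ for $2T-3\le k\le2T$.

We will prove that
$$\mathbb P\big(\|\bar W_k\|_\infty\le2m_k\text{ for }1\le k\le2T\big)\ge e^{-CK\lambda}.\tag{11}$$

This implies (b). Independently of the residuals, the three initial first entries exceed $\sqrt K$ with probability at least $e^{-CK}$. Then $|W_k(1)|\ge s_k$ by (7). On both events, the four tangents after step $T$ are at most $2\sqrt d\,m_k/s_k\le1/2$. Since $\|\mathbf A_t(U\odot V)\|_\infty\le\|U\|\|V\|$, equations (7) and (8) give
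$$\tan W_k\le\tan W_{k-1}\tan W_{k-2}\tan W_{k-3}.$$
So the run succeeds.

**An odd system of equations.** We use the $M^*$ bound (Vershynin, 2018, Theorem 9.4.2). For a bounded set $\mathcal P\subset\mathbb R^n$, a $K\times n$ standard Gaussian matrix $\mathbf S$, and $Z\sim N(0,\mathbf I_n)$, it states that
$$\mathbb E\operatorname{diam}(\mathcal P\cap\ker\mathbf S)\le CK^{-1/2}\,\mathbb E\sup_{W\in\mathcal P}\langle Z,W\rangle .$$
Take $\mathcal P$ to be the convex hull of the rows and columns of $\mathbf A$ and their negatives. The last expectation is at most $C\sqrt{d\log d}$. We may therefore fix $\mathbf S$ so that, for all $t$ and $Y\in\mathbb R^n$,
$$\mathbf S\mathbf A_t^\top Y=0\quad\Longrightarrow\quad\|\mathbf A_t^\top Y\|\le D\|Y\|_1.\tag{12}$$

With probability at least $1/2$, both $\|\bar W_{-2}\|_\infty$ and $\|\bar W_0\|_\infty$ are at most $\lambda$. Condition on two such vectors, and regard (8) as a function of $X=\bar W_{-1}\sim N(0,\mathbf I_n)$. By induction, $\bar W_k$ is a polynomial in $X$ that is odd for odd $k$ and even for even $k$. Every $\Lambda_t$ is odd.

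Put $h_t=g_{2t}m_{2t-3}m_{2t-2}$, so that $m_{2t-1}=h_tm_{2t-4}$ and $m_{2t}=h_tm_{2t-1}$. Define the soft-thresholded fields and their sketches by
$$Y_t=\operatorname{sign}(\Lambda_t)\odot(|\Lambda_t|-h_t)_+,\qquad F(X)=\big(\mathbf S\mathbf A_t^\top Y_t\big)_{t\le T}\in\mathbb R^{KT}.$$
The map $F$ is continuous and odd. Also,
$$\langle Y_t,\Lambda_t\rangle=h_t\|Y_t\|_1+\|Y_t\|^2.\tag{13}$$

**Starts near a solution.** Since $T$ is fixed, the entries of $\bar W_1,\dots,\bar W_{2T}$ are $d^{C_1}$-Lipschitz on the ball $\|X\|\le3\sqrt d$, for some constant $C_1$. By Lemma 7, $X$ lies within $d^{-C_1}$ of a zero $X^*$ of $F$ with probability at least $e^{-CK\lambda}$.

Each entry of $\Lambda_1(X)$ is Gaussian with standard deviation at most $\lambda\sqrt d$. Hence the set
$$\mathcal T=\{X:\|\Lambda_1(X)\|_\infty\le\lambda^2\sqrt d\}$$
has probability at least $1/2$. By Gaussian concentration, the conditions $\operatorname{dist}(X,\mathcal T)\le\lambda\sqrt K$ and $\|X\|\le2\sqrt d$ fail with probability at most $e^{-K\lambda^2/2}+e^{-cd}$. This is negligible compared with $e^{-CK\lambda}$. So, after increasing $C$, these conditions and the existence of $X^*$ hold together with probability at least $e^{-CK\lambda}$.

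**The trajectory of a solution.** Evaluate all quantities at $X^*$. Write $X^*=X^\circ+X'$ with $X^\circ\in\mathcal T$ and $\|X'\|\le2\lambda\sqrt K$. By (12),
$$\langle Y_1,\Lambda_1\rangle\le\lambda^2\sqrt d\,\|Y_1\|_1+\|\mathbf A^\top Y_1\|\,\|X'\odot\bar W_0\|\le3\lambda^3\sqrt d\,\|Y_1\|_1=h_1\|Y_1\|_1.$$
Thus $Y_1=0$ by (13). It follows that $\|\Lambda_1\|_\infty\le h_1$, and so $\|\bar W_k\|_\infty\le m_k$ for $k=1,2$.

Let $2\le t\le T$, and suppose that this bound holds for $1\le k\le2t-2$. Then (12) gives
$$\langle Y_t,\Lambda_t\rangle=\langle\mathbf A_t^\top Y_t,\ \bar W_{2t-3}\odot\bar W_{2t-2}\rangle\le D\sqrt d\,m_{2t-3}m_{2t-2}\|Y_t\|_1=h_t\|Y_t\|_1.$$
Again $Y_t=0$, and the bound extends to $k=2t-1,2t$.

Passing from $X^*$ to $X$ changes each entry of $\bar W_k$ by at most $1\le m_k$. This proves (11). ∎

## B Technical Lemmas

**Lemma 5.** *Let $\gamma$ and $\nu$ be as in Appendix A.2. Let $\mathbf A$ be an $N\times N$ matrix with $\Delta=|\det\mathbf A|^{1/N}\ge1$. For $M\ge e$ and $0<\eta\le1$, put*
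$$E=\{X:\|X\|_\infty\le M,\ \gamma(X)\ge1/M\},$$
$$F=\{X\in E:\|\mathbf AX\|_\infty\le M,\ \gamma(\mathbf AX)\le\eta\Delta\gamma(X)\}.$$
*Then $\nu(E)\le(4e\log M)^N$ and $\nu(F)\le(4e\sqrt\eta\,\log M)^N$.*

*Proof.* Put $a=1/(2\log M)\le1/2$. The density of $\nu$ is $\gamma(X)^{-N}$. On $E$ it is at most $M^{aN}\gamma(X)^{-(1-a)N}$. Since $\int_{-M}^M|x|^{a-1}dx=2M^a/a$, we obtain
$$\nu(E)\le(2M^{2a}/a)^N=(4e\log M)^N.$$
On $F$, the density is at most $M^{aN}(\eta\Delta/\gamma(\mathbf AX))^{(1-a)N}$. Substituting $Y=\mathbf AX$ gives $\nu(F)\le(\eta^{1-a}\Delta^{-a}\,4e\log M)^N$, which implies the claim. ∎

**Lemma 6.** *Let $\ell_{-2}=\ell_{-1}=\ell_0=x$, and for $k\ge1$ let*
$$\ell_k=\ell_{k-1}+\ell_{k-2}+\ell_{k-3}+y\,1_{\{k\le2\}}.$$
*Then $\ell_k\to+\infty$ if $(\varphi+1)x+y>0$, and $\ell_k\to-\infty$ if $(\varphi+1)x+y<0$.*

*Proof.* The quantity $I_k=\ell_k+(\varphi-1)\ell_{k-1}+\varphi^{-1}\ell_{k-2}$ satisfies $I_k=\varphi I_{k-1}+y\,1_{\{k\le2\}}$. Using $\varphi^3+\varphi=(\varphi+1)^2$, we find
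$$I_k=\varphi^{k-2}(\varphi+1)\big((\varphi+1)x+y\big)\qquad(k\ge2).$$
The other two roots of $z^3-z^2-z-1$ are complex conjugates of modulus $\varphi^{-1/2}<1$. Hence $\ell_k=a\varphi^k+o(1)$ for some real $a$. The coefficients in the definition of $I_k$ are positive, so $a$ has the sign of $I_2$. ∎

The last lemma is a weak form of the waist inequality for odd maps (Akopyan and Karasev, 2018, Section 4). We include a short proof.

**Lemma 7.** *Let $F:\mathbb R^n\to\mathbb R^k$ be continuous and odd, with $1\le k<n$. For $X\sim N(0,\mathbf I_n)$ and $0<\eta\le1$,*
$$\mathbb P\big(\operatorname{dist}(X,F^{-1}(0))\le\eta\big)\ge\frac12\Big(\frac{\eta}{9\sqrt n}\Big)^{k+1}.$$

*Proof.* Fix an $\eta/(3\sqrt n)$-net $\mathcal N$ of the sphere $S^k$ with at most $(9\sqrt n/\eta)^{k+1}$ points. Let $\mathbf B$ be an $n\times(k+1)$ standard Gaussian matrix. By the Borsuk–Ulam theorem, $F(\mathbf BY)=0$ for some $Y\in S^k$.

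With probability at least $1/2$, the operator norm of $\mathbf B$ is at most $3\sqrt n$. In that case $\mathbf BY'$ is within $\eta$ of a zero of $F$ for some $Y'\in\mathcal N$. For each fixed $Y'$, the vector $\mathbf BY'$ has the law of $X$. A union bound over $\mathcal N$ completes the proof. ∎
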